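# Which Rankings Admit Uniformly Fast Sequential Experimentation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller samples sequentially from $N\ge 2$ bandits with densities in a known family $\mathcal F$, and wishes to activate one that is best under a given ranking of $\mathcal F$. The asymptotic theory of this problem concerns *Uniformly Fast (UF)* policies, but such policies need not exist. We determine when they do. For every family and every ranking there is an $L\in\{1,2,\dots,\infty\}$ such that the largest long-run share of optimal activations that can be guaranteed is exactly $1/\min\{L,N\}$. If $L=1$, sub-optimal activations can be held to any order above $\ln n$. For a Borel score, $L=1$ if and only if ties can be broken so as to make the score consistently estimable, and the Burnetas–Katehakis lower bound is then sharp at each instance. On regular families, the order $\ln n$ is attainable if and only if ties can be broken by an upper semicontinuous score. As an application, a controller who distinguishes $k$ classes of infinite-mean distributions by their moments can guarantee a share of exactly $1/\min\{k,N\}$.

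**Keywords:** Multi-armed Bandits, Sequential Experimentation, Generalized Ranking, Consistent Estimation, Infinite Mean

## 1 Introduction and Summary

Let $\mathcal F$ be a known family of Lebesgue densities on $\mathbb R$. A *ranking* is a total preorder $\preceq$ on $\mathcal F$, where $f\prec g$ means that $g$ is strictly better. The main case is the ranking induced by a *score* $s:\mathcal F\to[-\infty,\infty]$. Since only order matters, we rescale scores to $[0,1]$ when convenient.

An *instance* is a vector $\mathbf f\in\mathcal F^N$, under which bandit $i$ produces i.i.d. samples from $f_i$, independently of the others. Write $S^*$ for the set of best bandits, $S^o$ for the rest, and $f_*$ for the density of a best bandit. Policies may randomize and do not know the horizon. Let $T^i_\pi(n)$ count the activations of bandit $i$ up to time $n$, and put $T^o_\pi(n)=\sum_{i\in S^o}T^i_\pi(n)$. A policy is *Uniformly Fast* if $\mathbb E[T^o_\pi(n)]=o(n^\delta)$ for every $\delta>0$ on every instance. Constants in $O(\cdot)$ may depend on the instance.

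Cowan and Katehakis [6] proposed ranking by an arbitrary score, chiefly in order to compare bandits of infinite mean. They proved a logarithmic lower bound for UF policies, and gave concentration conditions under which a UCB policy meets it. This leaves a prior question. Which rankings admit a UF policy at all, and what can be achieved when there is none?

Call a score $t$ *estimable* if some sequence of statistics $\hat t_k(X_1,\dots,X_k)$ converges in probability to $t(f)$ under every $f\in\mathcal F$. Call $t$ a *refinement* of the ranking if $f\prec g$ implies $t(f)<t(g)$. Thus a refinement may break ties, but must keep every strict preference.

Our main result is that, for any Borel score on a Borel family, the following are equivalent.

- **a)** For two bandits, some policy beats coin tossing: $\limsup_n\mathbb E[T^o_\pi(n)]/n<1/2$ on every instance.
- **b)** A UF policy exists for some $N\ge2$.
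- **c)** For every $N$ and every $\omega(n)\uparrow\infty$, some policy has $\mathbb E[T^o_\pi(n)]=O(\omega(n)\ln n)$ on every instance.
- **d)** The score has an estimable refinement.

No continuity, moment or concentration condition is assumed. The tie-breaking in d) is essential: no test can tell whether a bandit has infinite mean, yet there is a UF policy for activating such a bandit.

In Section 2, Theorems 1 and 2 show that the best guaranteed share of optimal activations is always the reciprocal of an integer. They give the equivalence of a), b) and c) for arbitrary rankings. Theorem 3 shows that the lower bound of [6] is sharp whenever it is not vacuous. Theorem 4 adds d), and Theorem 5 characterizes the logarithmic rate on regular families. Section 3 treats bandits of infinite mean, and Section 4 treats medians and coverage.

The problem goes back to Robbins [22], and the logarithmic bound to Lai and Robbins [15] and Burnetas and Katehakis [2]. Policies for general scores under continuity assumptions appear in [3, 4, 14]. For the mean, rates just above $\ln n$ without known moment bounds were obtained in [1]. Learnability criteria and rate dichotomies for mean rewards on large structured sets of arms are given in [10, 13].

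The closest work is that of Ramdas [21]. For the mean score and positive information numbers, he characterizes when one policy attains the Burnetas–Katehakis constant on all instances, and shows that this can fail. Here the ranking is arbitrary, the information may vanish, and the existence of a UF policy is itself in question.

We borrow several ideas. Lemma 2 is a form of the criteria of Le Cam and Schwartz [16] and Dembo and Peres [7]. Lemma 3 adapts the kernel argument behind Hurewicz-type theorems [12, §21.F], and Theorem 5 adapts Rader's construction of a semicontinuous utility [20]. Thresholds at reciprocals of integers occur in Pitt's theory of probabilistic inductive inference [19].

## 2 Uniformly Fast Policies and the Structure of $(\mathcal F,\preceq)$

Let $\mathbf I(f,g)$ be the Kullback–Leibler divergence, and put
$$\mathbb M_f(h)=\inf\{\mathbf I(f,g): g\in\mathcal F,\ g\succ h\},$$
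with $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

Let $d$ be the supremum distance between distribution functions. On densities it metrizes weak convergence. If $\hat F^i_k$ is the empirical distribution of the first $k$ samples of bandit $i$, then [18]
$$\mathbb P\big(d(\hat F^i_k,f_i)\ge r\big)\le 2e^{-2kr^2}.\tag{1}$$

A *selector for $M$ bandits* is a sequence of possibly randomized rules $\sigma_k$. The rule $\sigma_k$ sees $k$ samples from each of $M$ bandits and names one of them. We require only that it beat a blind guess: whenever an instance has a unique optimal bandit $i$,
$$\liminf_k\mathbb P(\sigma_k=i)>1/M .$$
Define
$$L=\min\{\ell\ge1:\text{ there is a selector for }\ell+1\text{ bandits}\},$$
with $L=\infty$ if there is no such $\ell$.

Two conditions will be used, and only where stated.

- **Condition M:** $\mathcal F$ is a Borel subset of $L^1(\mathbb R)$, and $\prec$ is a Borel subset of $\mathcal F^2$.
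- **Condition C:** For each $f\in\mathcal F$, $\mathbf I(f,g)\to0$ as $d(f,g)\to0$ with $g\in\mathcal F$.

Condition M holds for every Borel score on a Borel family. Condition C holds, for example, for the normal family with unknown mean and variance.

### 2.1 The Lower Bounds

**Theorem 1.** *Let $\ell=\min\{L,N\}$. Every policy has an instance on which*
$$\limsup_n\frac{\mathbb E[T^o_\pi(n)]}{n}\ge1-\frac1\ell .$$

**Proof.** We may assume $\ell\ge2$. Suppose that $\pi$ violates the bound on every instance. Given $\ell$ bandits, run $\pi$ with positions $\ell,\dots,N$ all served by fresh samples from the last bandit. Let $\sigma_k$ name the bandit used at a uniformly random time in $\{1,\dots,k\}$. This requires at most $k$ samples from each bandit.

A unique optimal bandit is named with probability $1-\mathbb E[T^o_\pi(k)]/k$, whose lower limit exceeds $1/\ell$. So $\sigma$ is a selector for $\ell$ bandits, and $L\le\ell-1$, a contradiction. $\square$

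We also need the classical bound of [2, 6], in a form that does not require bandit $i$ to be sub-optimal. The proof is recalled in the Appendix.

**Lemma 1.** *Let $\pi$ be UF. If replacing $f_i$ by $g\in\mathcal F$ makes $i$ the unique optimal bandit, then $\liminf_n\mathbb E_{\mathbf f}[T^i_\pi(n)]/\ln n\ge1/\mathbf I(f_i,g)$. In particular, for $i\in S^o$,*
$$\liminf_n\frac{\mathbb E[T^i_\pi(n)]}{\ln n}\ge\frac1{\mathbb M_{f_i}(f_*)} .\tag{2}$$

### 2.2 Realizing the Bounds

If $L\ge N$, activating the bandits in rotation matches Theorem 1. Suppose then that $L<N$, and let $\sigma$ be a selector for $L+1$ bandits. Given $1\le\omega(n)\uparrow\infty$, put
$$w_j=\min\big\{j,\lfloor\omega(2^{j-1})^{1/2}\rfloor\big\},\qquad b_j=jw_j^2 .$$
*Epoch* $j\ge1$ consists of the times $2^{j-1}\le n<2^j$. Any step that is unfinished when its epoch ends is abandoned.

**Policy $\pi^*$ (SHORTLIST).** In epoch $j$:

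- i) Sample until every bandit has at least $b_j$ observations. Split the first $b_j$ observations of each bandit into $jw_j$ blocks of length $w_j$.
- ii) For each set $G$ of $L+1$ bandits, apply $\sigma_{w_j}$ independently to the $jw_j$ groups of corresponding blocks. Declare a member named least often to be the *loser* of $G$.
- iii) Starting from all bandits, repeatedly delete the loser of the first $L+1$ that remain, until a list $\Lambda_j$ of $L$ bandits is left. Activate its members in rotation for the rest of the epoch.

**Theorem 2.** *If $L<N$, then on every instance*
$$\mathbb E[T^o_{\pi^*}(n)]\le\Big(1-\frac1L\Big)n+O(\omega(n)\ln n).$$
*Hence, for every family, ranking and $N$,*
$$\max_\pi\ \inf_{\mathbf f}\ \liminf_n\Big(1-\frac{\mathbb E[T^o_\pi(n)]}{n}\Big)=\frac1{\min\{L,N\}},$$
*and a UF policy exists if and only if $L=1$.*

**Proof.** Generate all samples and randomizations in advance, so that $\Lambda_j$ is defined for every $j$. There are finitely many sets $G$. So there is an $\eta>0$ such that, for large $j$, the unique best member of any $G$ that has one is named on each block with probability at least $1/(L+1)+\eta$.

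A loser is named with frequency at most $1/(L+1)$. By Hoeffding's inequality, a unique best member is the loser with probability at most $e^{-2\eta^2jw_j}$.

If a deletion removes the last remaining optimal bandit, that bandit was the unique best member of its set $G$. Since $w_j\to\infty$, for large $j$ we get
$$\mathbb P(\Lambda_j\cap S^*=\emptyset)\le\binom N{L+1}e^{-2\eta^2jw_j}\le4^{-j}.\tag{3}$$

Let $n$ lie in epoch $J$. Step i) uses at most $Nb_J\le NJ\omega(n)$ activations in total. A rotation of length $r$ through a list that meets $S^*$ makes at most $(1-1/L)r+1$ sub-optimal activations. By (3), the other lists cost $O(1)$ in expectation. This proves the first claim, and the rest follows from Theorem 1. $\square$

In particular, no family and ranking have an optimal instance-wise order such as $\ln^2n$ or $\sqrt n$. When $L=1$, the constant in (2) can also be approached.

**Theorem 3.** *Assume Condition M and $L=1$. Let $\Pi$ be a probability measure on $\mathcal F^N$, let $\epsilon>0$, and let $\omega(n)\uparrow\infty$. There is a policy with $\mathbb E[T^o_\pi(n)]=O(\omega(n)\ln n)$ on every instance such that, on a set of $\Pi$-probability at least $1-\epsilon$,*
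$$\limsup_n\frac{\mathbb E[T^i_\pi(n)]}{\ln n}\le\frac1{\mathbb M_{f_i}(f_*)}+\epsilon\qquad\text{for all }i\in S^o .$$

The proof is in the Appendix. Taking $\Pi$ to be a point mass shows that, at each instance, the right side of (2) is exactly the infimum over UF policies. A corresponding statement for testing against a fixed alternative is [21, Theorem 6].

### 2.3 Estimable Refinements

We now identify the scores with $L=1$.

**Theorem 4.** *Let the ranking be induced by a score $s$, and assume Condition M. Then a UF policy exists if and only if $s$ has an estimable refinement.*

The difficulty is necessity. A policy only compares bandits, and it may behave arbitrarily on ties. From it we must extract a number that can be estimated from one bandit alone.

A *functional* will mean a map $m(f)=\mathbb E_f[\phi(X_1,\dots,X_k)]$, with $\phi$ measurable and $[0,1]$-valued. Call $k$ its *order*. Functionals are continuous in $L^1$, and $1-m$ is a functional whenever $m$ is.

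A subset of $\mathcal F$ is *refutable* if it is defined by countably many constraints $m_r(f)\le c_r$. Let $\Sigma$ be the class of countable unions of refutable sets. This class is closed under countable unions and finite intersections, and it contains the complement of every refutable set.

**Lemma 2.** *A score $t:\mathcal F\to[0,1]$ is estimable if and only if $\{t<x\}$ and $\{t>x\}$ belong to $\Sigma$ for every $x$.*

The proof is in the Appendix.

Suppose that $L=1$. Let $q_k(f,g)$ be the probability that a given selector for two bandits names the second one on the instance $(f,g)$. Put
$$W_m=\{(f,g):q_k(f,g)\ge\tfrac12+\tfrac1m\text{ for all }k\ge m\},\qquad W=\bigcup_mW_m .$$
By the definition of a selector,
$$f\prec g\ \Longrightarrow\ (f,g)\in W\ \Longrightarrow\ f\preceq g .\tag{4}$$

Each $q_k$ is jointly $L^1$-continuous, and is a functional of either argument when the other is fixed. So $W_m$ is closed in $\mathcal F^2$ and its sections are refutable. For $h\in\mathcal F$, the sets $P_h=\{f:(f,h)\in W\}$ and $Q_h=\{g:(h,g)\in W\}$ therefore lie in $\Sigma$, and
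$$\{f\prec h\}\subset P_h\subset\{f\preceq h\},\qquad\{g\succ h\}\subset Q_h\subset\{g\succeq h\}.\tag{5}$$

These inclusions say nothing about densities tied with $h$. The next lemma supplies what is missing.

**Lemma 3.** *Assume Condition M and $L=1$. Let $\mathcal F=A\cup B$ be a Borel partition with $f\prec g$ for all $f\in A$ and $g\in B$. Then $A\in\Sigma$ or $B\in\Sigma$.*

**Proof.** Suppose that neither holds. Call a subset of $A$ *small* if it is contained in a $\Sigma$-set that is itself contained in $A$. Countable unions of small sets are small, and $A$ is not small.

Being Borel, $A$ carries a Polish topology finer than that of $L^1$ [12, Theorem 13.1]. The union of all small open sets is a countable union of such sets, so it is small. Its complement $A_0$ is thus nonempty and closed, and no nonempty relatively open subset of $A_0$ is small. Define $B_0\subset B$ in the same way.

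By (4), the closed sets $W_m$ cover the Polish space $A_0\times B_0$. Baire's theorem gives an $m$ and nonempty relatively open sets $A'\subset A_0$, $B'\subset B_0$ with $A'\times B'\subset W_m$. Consider
$$C=\{f\in\mathcal F:(f,g)\in W_m\text{ for all }g\in B'\}.$$
Since $W_m$ is closed, it suffices to let $g$ run over a countable $L^1$-dense subset of $B'$. Hence $C$ is refutable. It contains $A'$, which is not small, so it contains some $b\in B$.

The section $\{g:(b,g)\in W_m\}$ is refutable and contains $B'$. For the same reason it contains some $a\in A$. Now (4) gives $b\preceq a$, a contradiction. $\square$

**Proof of Theorem 4.** If $t$ is an estimable refinement, naming the bandit with the larger estimate of $t$ is a selector for two bandits. So $L=1$, and Theorem 2 applies.

Conversely, suppose that $L=1$. We construct countably many estimable scores $t_j:\mathcal F\to[0,1]$ such that $f\prec g$ implies $t_j(f)\le t_j(g)$ for every $j$, with strict inequality for some $j$. Then $\sum_j2^{-j}t_j$ is a refinement. It is estimated consistently by the same combination of $[0,1]$-valued estimators.

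Let $R=s(\mathcal F)\subset[0,1]$. A *jump* is a pair $\rho<\rho'$ in $R$ with no point of $R$ between them. There are only countably many jumps.

*Scores attached to a jump.* Apply Lemma 3 to $A=\{s\le\rho\}$ and $B=\{s\ge\rho'\}$. Suppose first that $B=\bigcup_jB_j$ with each $B_j$ refutable. Choose $h$ with $s(h)=\rho'$. By (5), $B\cup P_h=\mathcal F$.

List the refutable pieces of $B$ and of $P_h$ in a single sequence. Let $D_0$ be the set of $f$ such that the first piece containing $f$ is a piece of $B$. Both $D_0$ and its complement lie in $\Sigma$. The same is true of each $D_j=D_0\cup B_j$, so $\mathbf 1_{D_j}$ is estimable by Lemma 2. Since $P_h$ misses $\{s>\rho'\}$,
$$\{s>\rho'\}\subset D_j\subset\{s\ge\rho'\},\qquad\bigcup_jD_j=B .$$
So these indicators never reverse a strict preference, and each pair in $A\times B$ is separated by one of them.

If instead $A\in\Sigma$, argue symmetrically with $A$ and $Q_h$, where $s(h)=\rho$, and take complements.

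*Scores attached to a dense stretch.* Let $\mathbb D$ be the dyadic rationals in $(0,1)$. For rationals $a<b$, choose if possible densities $(h_r)_{r\in\mathbb D}$ whose scores lie in $(a,b)$ and increase strictly with $r$. Put
$$t_{a,b}(f)=\sup\{r\in\mathbb D:h_r\prec f\},\qquad\sup\emptyset=0 .$$
This is a non-decreasing function of $s(f)$. By (5) and the density of $\mathbb D$, for $x\in[0,1]$,
$$\{t_{a,b}>x\}=\bigcup_{r>x}Q_{h_r},\qquad\{t_{a,b}<x\}=\bigcup_{r<x}P_{h_r}.$$
Hence $t_{a,b}$ is estimable.

*Every strict preference is separated.* Let $f\prec g$. If $[s(f),s(g)]$ contains a jump, a score of the first kind separates $f$ from $g$. Otherwise $R\cap[s(f),s(g)]$ is densely ordered, and we can choose $\rho_1,\rho_2\in R$ and rationals $a,b$ with
$$s(f)<a<\rho_1<\rho_2<b<s(g).$$
The set $R\cap[\rho_1,\rho_2]$ contains an ordered copy of $\mathbb D$. So $t_{a,b}$ is defined, and $t_{a,b}(f)=0<1=t_{a,b}(g)$. $\square$

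**Remark 1.** If $s(\mathcal F)$ is an interval, (5) and Lemma 2 show directly that a UF policy exists if and only if $s$ itself is estimable. Condition M is then not needed.

**Remark 2.** Suppose that $d$-convergence within $\mathcal F$ implies $L^1$-convergence. This holds under Condition C, by Pinsker's inequality, and for the Pareto and interval-uniform families of [6]. Refutable sets are then $d$-closed.

Conversely, $d$-closed sets are always refutable. Indeed, the topology has a countable base of sets $\{\sum_{j\le J}(F(x_j)-c_j)^2<\epsilon\}$, where $F$ is the distribution function, and each such sum is an affine image of a functional of order two.

Thus $\Sigma$ consists of the $F_\sigma$ sets. By the Lebesgue–Hausdorff theorem [12, Theorem 24.10], the estimable scores are then exactly those of *Baire class one*, the pointwise limits of continuous functions.

### 2.4 The Logarithmic Rate

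For a score $t:\mathcal F\to[0,1]$, define the index
$$u_i(n,k)=\sup\Big\{t(g):g\in\mathcal F,\ d(\hat F^i_k,g)<\sqrt{2\ln n/k}\Big\},\qquad\sup\emptyset=0 .$$

**Policy $\pi_t$ (UCB-$t$).**

- i) Sample each bandit once.
- ii) At time $n+1>N$, activate a bandit that maximizes $u_i(n,T^i_{\pi_t}(n))$.

The next theorem allows any ranking. Its converse shows that, on a regular family, asking for the logarithmic rate already forces the existence of a real-valued score.

**Theorem 5.** *If the ranking has a $d$-upper semicontinuous refinement $t$, then $\mathbb E[T^o_{\pi_t}(n)]=O(\ln n)$ on every instance. Conversely, under Condition C, if some policy for some $N\ge2$ has this property, then such a refinement exists.*

**Proof.** By (1), outside an event of probability at most $2Nn^{-3}$, we have $d(\hat F^i_k,f_i)<\sqrt{2\ln n/k}$ for all $i$ and all $k\le n$. The bandit with density $f_*$ then has index at least $t(f_*)$.

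For $i\in S^o$, upper semicontinuity gives a $\delta>0$ with $\sup\{t(g):d(g,f_i)<\delta\}<t(f_*)$. Outside the exceptional event, bandit $i$ is therefore not activated once it has $8\ln n/\delta^2$ samples. So $\mathbb E[T^i_{\pi_t}(n)]\le8\ln n/\delta^2+O(1)$.

For the converse, duplicate bandits as in Theorem 1 to obtain a logarithmic policy $\pi$ for $N=2$. Closures below are taken in $(\mathcal F,d)$. We claim that for every $h\in\mathcal F$,
$$\overline{\{g\succ h\}}\subset\{g\succeq h\},\qquad\text{and}\qquad\{g\succeq h\}\text{ is an }F_\sigma\text{ set}.\tag{6}$$

If some $f\prec h$ lay in the closure on the left, Condition C would give $\mathbb M_f(h)=0$, contradicting (2).

For the second claim, let $B=\{g\succeq h\}$. We may assume that $B$ is not closed, so there is an $f\in\overline B\setminus B$. For integers $c$, the sets
$$B_c=\{g:\mathbb E_{(f,g)}[T^1_\pi(n)]\le c\ln n\text{ for all }n\ge2\}$$
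are closed, and they cover $B$. Now let $g\notin B$. Replacing $f$ by any $f'\in B$ makes the first bandit uniquely optimal, and $\inf_{f'\in B}\mathbf I(f,f')=0$. By Lemma 1, $g$ lies in no $B_c$. This proves (6).

Call a set $D$ *upward* if $f\in D$ and $f\prec g$ imply $g\in D$. To each nonempty set $O$ in a countable base, we attach closed upward sets of two kinds.

The first is the closure of $U_O=\{g:g\succ f\text{ for all }f\in O\}$, which is disjoint from $O$. To see that it is upward, let $f\in\overline{U_O}$ and $f\prec h$. If $h\notin U_O$, then $U_O\subset\{g\succ h\}$, and (6) gives $f\succeq h$, a contradiction.

The second kind arises when $O$ has a best element $h_O$. Write $\{g\succeq h_O\}=\bigcup_cB_c$ with $B_c$ closed, and take the sets $B_c\cup\overline{\{g\succ h_O\}}$. They lie between $\{g\succ h_O\}$ and $\{g\succeq h_O\}$, so they are upward.

Enumerate all these sets as $D_1,D_2,\dots$. Given $f\prec h$, (6) provides a basic set $O\ni f$ with no element better than $h$. Either $h\in U_O$, or $h$ is tied with a best element of $O$. In both cases some $D_j$ contains $h$ but not $f$. Hence $\sum_j2^{-j}\mathbf 1_{D_j}$ is an upper semicontinuous refinement. $\square$

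For a score under Conditions M and C, there are thus exactly three cases.

| Refinements of the score | What can be guaranteed for $\mathbb E[T^o_\pi(n)]$ |
|---|---|
| One is upper semicontinuous | $O(\ln n)$ |
| One is of Baire class one, none is upper semicontinuous | $O(\omega(n)\ln n)$ for any chosen $\omega\uparrow\infty$, but not $O(\ln n)$ |
| None is of Baire class one | No better than $n/2$, to first order |

For unit-variance normal bandits, consider the score $\mathbf 1\{\mu\in\mathbb Q\}$, in the spirit of Cover [5]. It is not estimable. It nevertheless falls in the first case, since it is refined by the function equal to $1/q$ at a reduced fraction $p/q$ and to $0$ elsewhere. The opposite score falls in the second case, by (6), because the irrationals are not an $F_\sigma$ set.

## 3 Bandits of Infinite Mean

Whether some infinities ought to be preferred to others is the motivating question of [6]. We can now say which such preferences a controller is able to act on. Lower bounds on $L$ come from the following lemma, proved in the Appendix.

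**Lemma 4.** *Let $Z_1,\dots,Z_M\subset\mathcal F$ be nonempty and carry complete metrics. Suppose that the expectation of every bounded statistic of finitely many samples is continuous on $Z_1\times\dots\times Z_M$. Let $G_i\subset Z_i$ be comeager and $D_i\subset Z_i$ be dense. Suppose that each bandit $i$ has a stage $r\in\{0,\dots,M\}$ such that $i$ is uniquely optimal throughout*
$$D_1\times\dots\times D_r\times G_{r+1}\times\dots\times G_M .$$
*Then $L\ge M$.*

Let $\mathcal D$ be the family of all densities on $[1,\infty)$. Put $\alpha(f)=\sup\{p\ge0:\mathbb E_fX^p<\infty\}$, which extends the Pareto exponent. A *tail score* is one with $s(f)=s(g)$ whenever $f$ is a positive multiple of $g$ on some half-line $[x,\infty)$.

**Theorem 6.**

- *i) For $0<p_1<\dots<p_k$, the score $\#\{j:\mathbb E_fX^{p_j}=\infty\}$ on $\mathcal D$ has $L=k$. For $k=1$ it admits a UF policy, although it is not estimable.*
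- *ii) The score $1/\alpha$ has $L=\infty$ on $\mathcal D$. It has $L=1$ on the densities whose tails are regularly varying with negative index.*
- *iii) A tail score on $\mathcal D$ that admits a UF policy takes at most three values, and three values are possible.*
- *iv) Rank the Pareto densities $f_{\alpha,\beta}$ by eventual dominance of their tails $(\beta/x)^\alpha$, that is, by smaller $\alpha$ and then by larger $\beta$. Then $L=1$, but no policy is logarithmic on all instances.*

**Proof.** For $p\ge0$, let $Z(p)$ be the densities in $\mathcal D$ with finite moment of order $p$, under the complete metric $\int|f-g|x^p\,dx$. Convergence in $Z(p)$ implies $L^1$-convergence, and compactly supported densities are dense.

For $p'>p$, the set $\{\mathbb EX^{p'}=\infty\}$ is a $G_\delta$ in $Z(p)$, by Fatou's lemma. It is dense, since one can mix in a small amount of a Pareto density with exponent in $(p,p')$. So on a comeager subset of $Z(p)$, every moment of order above $p$ is infinite.

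i) Apply Lemma 4 with $Z_i=Z(p_{i-1})$ for $i\le k$, where $p_0=0$, and with $D_i$ the compactly supported densities. The score is $k-i+1$ on $G_i$ and $0$ on $D_i$. So bandit $i$ is uniquely optimal at stage $i-1$, and $L\ge k$.

For the reverse inequality, take $k+1$ bandits. Choose $j\le k$ uniformly at random, and name the bandit with the largest sample moment of order $p_j$. A unique optimal bandit has, for some $j$, the only infinite moment of that order. By the law of large numbers, it is named with probability at least $1/k-o(1)$. This is a selector, so $L\le k$.

If the score for $k=1$ were estimable, Lemma 2 would make $\{\mathbb EX^{p_1}=\infty\}$ an $F_\sigma$ subset of $\mathcal D$. Having empty interior, it would be meager. But it is comeager.

ii) The same sets $Z_i$, with arbitrarily many $p_i$, give $L=\infty$. On regularly varying tails, Hill's estimator based on the top $\lfloor\sqrt k\rfloor$ of $k$ observations converges in probability to $1/\alpha$ [17]. So $L=1$ there.

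iii) Every nonempty level set of a tail score is dense, because $(1-\epsilon)h+\epsilon f$ has the score of $f$ when $h$ has compact support. Suppose that $L=1$ and $h_1\prec h_2\prec h_3\prec h_4$. By (5), the $F_\sigma$ sets $Q_{h_2}$ and $P_{h_3}$ cover $\mathcal D$. The first misses the level of $h_1$, and the second misses the level of $h_4$. Both are therefore meager, contradicting Baire's theorem.

For three values, put finite means at the bottom, densities with $\liminf_xx\,\mathbb P(X>x)>0$ at the top, and all others in the middle. The bottom and top classes are, respectively, the unions of the refutable sets
$$A_m=\{\mathbb E\min(X,r)\le m\text{ for all }r\in\mathbb N\},\qquad C_m=\{x\,\mathbb P(X>x)\ge1/m\text{ for all rational }x\ge m\}.$$
So $\sum_m2^{-m}(\mathbf 1_{C_m}-\mathbf 1_{A_m})$ is an estimable refinement.

iv) The Pareto estimators of [6] satisfy $1/\hat\alpha_k=1/\alpha+O_P(k^{-1/2})$ and $\hat\beta_k\to\beta$ in probability. Naming the bandit with the larger value of $1/\hat\alpha_k+k^{-1/4}\hat\beta_k$ is thus a selector for two bandits.

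If $\beta<\beta'$, then $f_{\alpha-\epsilon,\beta}\succ f_{\alpha,\beta'}\succ f_{\alpha,\beta}$, while $\mathbf I(f_{\alpha,\beta},f_{\alpha-\epsilon,\beta})\to0$ as $\epsilon\to0$. So the right side of (2) is infinite on the instance $(f_{\alpha,\beta},f_{\alpha,\beta'},\dots,f_{\alpha,\beta'})$. $\square$

In particular, every value of $L$ occurs.

## 4 Medians and Coverage

The median and the measure of the support are the other scores suggested in the introduction of [6]. Between them they display all three behaviors.

**Theorem 7.**

- *i) On all densities, the largest median admits a logarithmic policy.*
- *ii) On all densities, the smallest median admits a UF policy but no logarithmic policy.*
- *iii) On the densities on $[0,1]$ that are bounded by $3$, the coverage $s(f)=|\{f>0\}|$ has $L=\infty$.*

**Proof.** i) The largest median is at least $x$ exactly when $F(x)\le1/2$. This is a closed condition, so Theorem 5 applies.

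ii) The smallest median is at most $x$ exactly when $F(x)\ge1/2$. This is a refutable condition, so the score is estimable by Lemma 2.

Let $f$ be uniform on $[0,1]\cup[3,4]$, and let the best bandit have smallest median $2$. Moving mass $\epsilon$ uniformly from the first interval to the second raises the score of $f$ above $3$, at a divergence that tends to zero with $\epsilon$. So the right side of (2) is infinite.

iii) This family $Z$ is $d$-compact. Along $d$-convergent sequences, the joint densities of finitely many samples are uniformly bounded and their integrals over boxes converge. Their integrals against any bounded measurable function therefore converge, as Lemma 4 requires.

Every level in $[1/3,1]$ is dense. Indeed, positive densities are dense. Given one, take a fine partition of $[0,1]$ into intervals, and fix $\theta\in[0,1]$. On a cell where the density has average $y$, spread its mass uniformly over a fraction $\theta y/3+1-\theta$ of the cell. The result lies in $Z$, is $d$-close to the original, and has coverage $1-2\theta/3$.

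The lowest level is $\{s=1/3\}=\bigcap_r\{\int f^2>3-1/r\}$. It is a $G_\delta$, because $\int f^2$ is weakly lower semicontinuous. Apply Lemma 4 with every $G_i$ equal to this level, and with $D_i=\{s=\rho_i\}$ for $1/3<\rho_1<\dots<\rho_M\le1$. Bandit $i$ is uniquely optimal at stage $i$, and $M$ is arbitrary. $\square$

**Remark 3.** Conditions B1 and B2 of [6] say that any score can be exceeded at finite divergence, and that the score is continuous under $\mathbf I$. They do not ensure that a UF policy exists.

Let $f_{\theta,\eta}$ be proportional to $e^{\eta x}$ on $[\theta,\theta+1]$, with score $\eta+\mathbf 1\{\theta\in\mathbb Q\}$. Densities with different $\theta$ are at infinite divergence. So both conditions hold, and the constants in (2) are finite and positive. Yet Lemma 4, with $Z_i=\{f_{\theta,i/(M+1)}:\theta\in\mathbb R\}$, irrational $\theta$ in $G_i$ and rational $\theta$ in $D_i$, gives $L=\infty$.

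## A Appendix Proofs

**Proof of Lemma 1.** We may assume $\mathbf I(f_i,g)<\infty$. Let $\mathbf f'$ be the modified instance, and let $E=\{T^i_\pi(n)\le n/2\}$. For each $\delta>0$, Markov's inequality gives $\mathbb P_{\mathbf f'}(E)\le n^{\delta-1}$ for large $n$. The chain rule and data processing, as in [9], give
$$\mathbb E_{\mathbf f}[T^i_\pi(n)]\,\mathbf I(f_i,g)\ge\mathbb P_{\mathbf f}(E)(1-\delta)\ln n-\ln2 .$$
Along any subsequence on which $\mathbb E_{\mathbf f}[T^i_\pi(n)]/\ln n$ is bounded, $\mathbb P_{\mathbf f}(E)\to1$. Divide by $\ln n$, pass to the limit, and let $\delta\to0$. $\square$

**Proof of Theorem 3.** We add to SHORTLIST a goodness-of-fit test in the manner of Hoeffding [11].

*Construction.* Put $c_i(\mathbf f)=\infty$ if $i\in S^*$ or $\mathbb M_{f_i}(f_*)=0$. Otherwise, let $c_i(\mathbf f)$ be the least multiple of $\epsilon$ strictly greater than $1/\mathbb M_{f_i}(f_*)$.

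Since $\mathbf I$ is lower semicontinuous, $\{(f,h):\mathbb M_f(h)<x\}$ is a projection of a Borel set, and hence universally measurable [12, Theorem 21.10]. So $(S^*,c_1,\dots,c_N)$ is $\Pi$-measurable, and it takes countably many values.

By inner regularity, there are finitely many disjoint $L^1$-compact sets $\mathcal K_m\subset\mathcal F^N$, of total probability at least $1-\epsilon$, on each of which this vector is constant. They are also compact for $\max_id(f_i,g_i)$, and so lie at positive distances from one another in that metric. Let $c^m_i$ be the value of $c_i$ on $\mathcal K_m$, and let $a_m$ be a bandit that is optimal there.

In epoch $j$, the policy proceeds as follows.

- i) Bring every bandit up to $\lceil\sqrt j\rceil$ samples. Choose the $\mathcal K_m$ nearest to the empirical distributions of the first $\lceil\sqrt j\rceil$ samples.
- ii) Bring bandit $i$ up to $k_i$ samples, where $k_i=\lceil c^m_ij\ln2\rceil$ if $c^m_i<\infty$, and $k_i=b_j$ otherwise.
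- iii) Let $E_{j,m}$ be the event that some $\mathbf h\in\mathcal K_m$ has $d(\hat F^i_{k_i},h_i)\le j^{-1/4}$ for all $i$. If it occurs, activate $a_m$ for the rest of the epoch. Otherwise run epoch $j$ of SHORTLIST.

*All instances.* Fix an instance $\mathbf g$ and an $m$ such that $a_m$ is sub-optimal under $\mathbf g$. We claim that for some $\eta>0$,
$$\mathbb P_{\mathbf g}(E_{j,m})=O(2^{-(1+\eta)j}).\tag{7}$$

Sanov's upper bound for weakly closed sets, together with the weak lower semicontinuity of $\mathbf I(\cdot,g)$ [8, §6.2], gives
$$\lim_{\delta\to0}\limsup_k\frac1k\ln\mathbb P_g\big(d(\hat F_k,h)\le\delta\big)\le-\mathbf I(h,g).\tag{8}$$

Take any $\mathbf h\in\mathcal K_m$. There are two cases.

- Some $i$ with $c^m_i=\infty$ has $g_i\ne h_i$. For this $i$, $\mathbf I(h_i,g_i)>0$ and $k_i/j\to\infty$.
- No such $i$ exists. Then $g_{a_m}=h_{a_m}$, so some $i$ has $g_i\succ h_{a_m}$. This $i$ has $g_i\ne h_i$, hence $c^m_i<\infty$, and $c^m_i\,\mathbf I(h_i,g_i)\ge c^m_i\,\mathbb M_{h_i}(h_{a_m})>1$.

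In either case, (8) provides $\delta_{\mathbf h},\eta_{\mathbf h}>0$ such that, for large $j$,
$$\mathbb P_{\mathbf g}\big(d(\hat F^i_{k_i},h_i)\le\delta_{\mathbf h}\big)\le2^{-(1+\eta_{\mathbf h})j}.$$
Cover $\mathcal K_m$ by finitely many balls with centers $\mathbf h$ and radii $\delta_{\mathbf h}/2$. Since $j^{-1/4}\to0$, a union bound gives (7).

By (3) and (7), commitments to a sub-optimal bandit cost $O(1)$ in expectation over all epochs. The remaining sampling through epoch $J$ takes $O(b_J)$ activations. This gives the bound $O(\omega(n)\ln n)$.

*Instances in $\mathcal K_m$.* By (1), in epoch $j$ the index $m$ is chosen and $E_{j,m}$ occurs, except with probability $O(e^{-c\sqrt j})$ for some $c>0$. Apart from commitments, which are already counted, an exceptional epoch uses $O(j^3)$ activations. These contribute $O(1)$ in expectation.

In the other epochs up to $J=\lfloor\log_2n\rfloor+1$, a bandit with $c^m_i<\infty$ is activated only while it has fewer than $\max\{\lceil\sqrt J\rceil,\lceil c^m_iJ\ln2\rceil\}$ samples. Hence $\mathbb E[T^i_\pi(n)]\le c^m_i\ln n+O(1)$. For sub-optimal $i$ with $c^m_i=\infty$, there is nothing to prove. $\square$

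**Proof of Lemma 2.** If $\hat t_k$ is consistent and is clipped to $[0,1]$, the functionals $m_k(f)=\mathbb E_f[\hat t_k]$ converge to $t$. Then
$$\{t>x\}=\bigcup_r\bigcap_{k\ge r}\{m_k\ge x+1/r\}\in\Sigma,$$
and likewise for $\{t<x\}$.

For the converse, we first test a refutable set $C=\{m_r\le c_r\text{ for all }r\}$ from $k$ samples. Consider those $r\le k$ for which $m_r$ has order at most $\sqrt k$. Estimate each such $m_r$ by an average over $\lfloor\sqrt k\rfloor$ disjoint blocks, and reject $C$ if some estimate exceeds $c_r+k^{-1/8}$.

If $f\in C$, the rejection probability is at most $k\exp(-2\lfloor\sqrt k\rfloor k^{-1/4})$, which tends to zero. If $f\notin C$, it tends to one. So for any sequence of refutable sets covering $\mathcal F$, the first unrejected set among the first $k$ is, with probability tending to one, the first set that contains $f$.

Now fix $r$. The sets $\{|t-j2^{-r}|<2^{-r}\}$, for $0\le j\le2^r$, lie in $\Sigma$ and cover $\mathcal F$. Applying the test to their refutable pieces gives a closed interval $J_{r,k}$, of length $2^{1-r}$, that contains $t(f)$ with probability tending to one.

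Let $\hat t_k$ be the left endpoint of $[0,1]\cap J_{1,k}\cap\dots\cap J_{r,k}$, for the largest $r\le k$ that makes this set nonempty. For each fixed $r$, we have $\mathbb P_f(|\hat t_k-t(f)|\le2^{1-r})\to1$. $\square$

**Proof of Lemma 4.** Suppose that $L<M$. Theorem 2 gives a policy for $M$ bandits with guaranteed share $1/L>1/M$. As in Theorem 1, this yields a selector $\sigma$ for $M$ bandits. The sets
$$H_{i,m}=\{\mathbf f:\mathbb P_{\mathbf f}(\sigma_k=i)\ge1/M+1/m\text{ for all }k\ge m\}$$
are closed in $Z_1\times\dots\times Z_M$. For fixed $i$, they cover the instances on which $i$ is uniquely optimal.

We proceed through the stages $r=0,\dots,M$. At stage $r$ we hold points $f_1\in D_1,\dots,f_r\in D_r$ and nonempty open sets $V_{r+1},\dots,V_M$, starting from $V_i=Z_i$.

If $r$ is the stage of bandit $i$, the sets $H_{i,m}$ cover a comeager part of
$$\{(f_1,\dots,f_r)\}\times V_{r+1}\times\dots\times V_M .$$
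By Baire's theorem, we may shrink the open sets so that this whole product lies in a single $H_{i,m}$. At the end of each stage $r<M$, choose $f_{r+1}\in D_{r+1}\cap V_{r+1}$.

The final instance has $\mathbb P(\sigma_k=i)>1/M$ for every $i$ and all large $k$. This is impossible, since these $M$ probabilities sum to one. $\square$
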